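# Bayesian fusion over arbitrary tree networks and the exact cost of decentralization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sensor networks in which each fusion center forwards only its posterior expectation of a real object. Such networks are known to be lossless for Gaussian sensors. We determine their performance for general smooth sensors on trees of arbitrary shape and depth, assuming that every center has at least polylogarithmically many of the $M$ sensors below it. Every such network is asymptotically as accurate as centralized fusion. For sensors with continuous outputs, the excess Bayes risk is $(\Gamma(L-1)+o(L))/M^2$. Here $\Gamma$ is an average of the sensor's squared statistical curvature, and $L$ is the sum over all sensors of $1/n$, where $n$ is the number of sensors below the center that the sensor reports to. In particular, additional levels that fuse only decisions cost nothing to this order. An example with a diffuse prior shows that clusters of logarithmic size can be too small.

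Keywords: sensor data fusion, distributed estimation, person-by-person optimization, statistical curvature, social learning

AMS subject classification: 62C10, 62F12, 62B10

## 1 Introduction

Large sensor networks seldom send all their measurements to one place. Groups of sensors report to local centers, which pass decisions to further centers. Under person-by-person optimization (PBPO), each center makes the Bayes optimal decision for its own inputs. With a quadratic cost, that decision is a posterior expectation. The same model describes rational agents who observe the estimates of others but not their evidence.

Thakur [1, Corollary 7] showed that a two-level PBPO network with Gaussian statistics has exactly the centralized Bayes risk, and observed that a loss should be expected in general. This raises the question of how large the loss is and how it depends on the layout of the network. Gaussian networks, where all rules are linear, are analyzed in [2, 3, 4]. For general signals, Kartik, Lee, Liu and Rappoport [5] give conditions for eventual learning, without rates. Kearns, Roth and Ryu [6] obtain excess error of order $(\text{depth})^{-1/2}$ against additive benchmarks, without assuming conditional independence. Specially designed recursive schemes can be efficient [7], but their nodes do not use the Bayes rule.

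The closest result is due to Liu and Ihler [8]. For a curved exponential family and a fixed number $\ell$ of equal clusters, they show that the best combination of the local maximum likelihood estimates has mean square distance asymptotic to $(\ell-1)\gamma^2/(iM^2)$ from the global estimate. Here $i$ is the Fisher information and $\gamma$ is the curvature that Efron [9] introduced to explain the information loss studied by Fisher and Rao. Simple averaging of local estimates is efficient when $\ell=o(\sqrt M)$ [10], after which their common bias can dominate.

We find the loss of PBPO fusion on arbitrary trees, where the number of clusters may be as large as $M/\mathrm{polylog}\,M$ and the depth may be of order $M$. There are two main difficulties. Small biases can add up across many clusters. Also, a rare large error changes the posterior of every history that produces the same message, so its effect can spread at each of the many levels.

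The results are stated in Section 2 and proved in Appendix A. Section 3 gives examples, including one where fusion is inefficient, and Section 4 describes how to evaluate a given layout.

## 2 Mathematical framework for distributed fusion

Let $H$ be a real object with prior density $\pi$. Given $H=h$, the sensors $A_1,\dots,A_M$ are independent with a common density $p(a,h)>0$ on a feature space $J$. We write $E_h$ for expectation given $H=h$, and use primes for derivatives in $h$. The score and Fisher information are $s=(\log p)'$ and $i(h)=E_hs^2$. We assume the following.

- **(A1)** $\pi>0$, the function $\pi'/\pi$ is Lipschitz, and $Ee^{\alpha|H|}<\infty$ for some $\alpha>0$.
- **(A2)** $s'$, $s''$ and $s'''$ are bounded on $J\times\mathbb R$.
- **(A3)** $\int(\sqrt{p(a,h)}-\sqrt{p(a,g)})^2\,da\ge c_0\min(1,(h-g)^2)$ for some $c_0>0$.

A **network** is a rooted tree of fusion centers, with each sensor attached to exactly one center. The inputs of a center $v$ are its own $k_v\ge0$ sensors and the decisions of its children. It sends its parent the decision

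$$C_v=E(H\mid\text{inputs of }v).$$

Let $n_v$ and $\ell_v$ be the numbers of sensors and of leaves in the subtree rooted at $v$, and let $T_v$ be the posterior expectation given those $n_v$ sensors. At the root we write $C$ and $T$, so $T$ is the centralized fusion rule.

Put $N=\min_vn_v$. We call the network **admissible** if $N\ge(\log M)^{K_1}$, where $K_1$ is a sufficiently large constant depending only on $\pi$ and $p$. This constrains only the sizes of the clusters at the leaves. All asymptotic statements are for $M\to\infty$ and are uniform over admissible networks.

**Theorem 1.** *There is a constant $K$ such that in every admissible network with $M$ large, with probability at least $1-e^{-(\log M)^2}$,*

$$|C_v-T_v|\le(\log M)^K\,\frac{\sqrt{\ell_v}}{n_v}\quad\text{for all centers }v.$$

*Moreover, $E(C-H)^2$ and $E(T-H)^2$ are both $(E(1/i(H))+o(1))/M$.*

To describe the difference between the two risks, define

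$$\rho(h)=\frac{E_h(ss')}{i(h)},\qquad \omega=s'+i-\rho s,\qquad \gamma(h)^2=\frac{E_h\omega^2}{i(h)^2},\qquad \Gamma=E\,\frac{\gamma(H)^2}{i(H)}.$$

The function $\gamma$ is Efron's curvature. Let $W_v$ be the sum of $\omega(A_m,H)$ over the sensors below $v$. It records how the observed precision of those sensors differs from its expected value. Set

$$a_v=E\,\frac{\operatorname{var}(W_v\mid H,C_v)}{i(H)^3},\qquad L=\sum_v\frac{k_v}{n_v}.$$

Then $0\le a_v\le\Gamma n_v$, and $\ell\le L\le M/N$ for a network with $\ell$ leaves. Write $w\to v$ when $w$ is a child of $v$. Since $n_v=k_v+\sum_{w\to v}n_w$, summing over all links gives

$$\sum_{w\to v}\Big(1-\frac{n_w}{n_v}\Big)=L-1.\tag{1}$$

**Theorem 2.** *Every admissible network satisfies*

$$M^2\big(E(C-H)^2-E(T-H)^2\big)=\sum_{w\to v}\Big(\frac1{n_w}-\frac1{n_v}\Big)a_w+O(N^{-1/4}L).$$

*The sum on the right is at most $\Gamma(L-1)$.*

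Each link is thus charged for the part of the sender's precision that its message fails to convey. A real number could in principle carry all of this information in its digits. Continuous sensor outputs prevent this.

- **(A4)** $J$ is open in $\mathbb R^d$ and $p$ is a Lebesgue density. The functions $\log p$, $s$ and $s'$ are continuously differentiable in $a$. The gradients $\nabla_as$ and $\nabla_as'$ are bounded on $J_0\times\mathbb R$ for each compact $J_0\subset J$. For each $h$, $\nabla_as(a,h)\ne0$ for almost every $a$.

**Theorem 3.** *If (A4) also holds, then $a_v=(\Gamma+o(1))n_v$ uniformly in $v$. Consequently, every admissible network satisfies*

$$E(C-H)^2-E(T-H)^2=\frac{\Gamma\,(L-1)+o(L)}{M^2}.\tag{2}$$

The sensor and prior enter (2) only through $\Gamma$, and the layout only through $L$. Centers with no sensors of their own contribute nothing to $L$.

## 3 Example data fusion scenarios

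Let $A_m=H+Z_m$ with a Gaussian prior. Conditions (A1)–(A4) hold for Gaussian, logistic and Student noise, including Cauchy noise. The curvature is constant, with $\gamma^2=0$, $1/5$ and $5/2$ for Gaussian, logistic and Cauchy noise respectively. Measured against the first-order risk $1/(Mi)$, the loss (2) corresponds to discarding $\gamma^2(L-1)$ sensors.

| Network | $L-1$ |
|---|---|
| Two clusters and one system center, as in [1] | $1$ |
| $\ell$ clusters of any admissible sizes, joined by any tree | $\ell-1$ |
| A cluster of size $N$, then a chain with one sensor per center | $\log(M/N)+o(1)$ |
| $\ell$ equal chains of this kind, joined by any tree | $\ell-1+\ell\log\frac{M}{\ell N}+o(\ell)$ |

By the second row, a binary hierarchy performs as well as a single center that receives every cluster's decision. For a fixed number of equal clusters, the constant agrees with [8].

A continuity condition is needed in Theorem 3. Suppose $J$ is countable, and replace $\pi(h)$ by a multiple of $e^{th}\pi(h)$ with $|t|<\alpha$. By analyticity in $t$, two non-proportional likelihoods give the same posterior expectation for at most countably many $t$. For all but countably many $t$, every message therefore determines the likelihood below it, and nothing is lost.

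We next show what can happen with small clusters. To make the recursion translation invariant, we use the diffuse (Lebesgue) prior. The centralized rule is then the Pitman estimator, whose risk is asymptotic to $1/(Mi)$ under the assumptions below [11].

**Proposition 4.** *Let $A_m=H+Z_m$ with the diffuse prior. Suppose the noise has finite variance and a positive density whose negative logarithmic derivative $\sigma$ is bounded and has a bounded continuous derivative. Put $b(x)=E\sigma(Z_1+x)$, and suppose $b(x_0)<0<b(x_1)$ for some $0<x_0<x_1$. Then there are $\delta,K>0$ such that for every large $N$, some chain as in the third row, with $N\le M\le e^{KN}$, has risk at least $(1+\delta)/(Mi)$.*

The function $b$ is the derivative of the Kullback–Leibler divergence between the noise and its translate, so the hypothesis gives this divergence a spurious local minimum. An example is a range sensor with standard logistic noise that reports an echo, delayed by $d$, with probability $1/3$. As $d\to\infty$, we have $b(3d/4)\to-1/3$ and $b(2d)\to1$.

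## 4 Computational methods

Simulating a PBPO network directly requires the conditional density of every message. Formula (2) avoids this. The numbers $n_v$, and hence $L$, are found in one pass through the tree. The constant $\Gamma$ requires only integrals over the object and a single sensor, because

$$i^2\gamma^2=E_h(s')^2-i^2-(E_hss')^2/i.$$

Once $\Gamma$ is known, the leading term of the loss can be evaluated for any layout in linear time. Among networks with $\ell$ leaves, $L$ is smallest exactly when all sensors are attached to leaves.

## 5 Conclusion

Passing posterior expectations is asymptotically lossless on every admissible tree, and the second-order loss is the product of a sensor constant and a network constant. We have not determined the best exponent $K_1$, and we have shown that logarithmic clusters can fail only for the diffuse prior. Vector objects and networks with cycles also remain open.

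## Appendix A: Proofs of Theorems

Put $\Lambda=\log M$. The letter $K$ denotes constants that depend only on the model. A center with one child and no sensors repeats its input, so we delete such centers, leaving at most $2M$. Clipping a variable at $t$ means projecting it onto $[-t,t]$.

By (A2), $p(a,h+t)/p(a,h)=\exp(ts(a,h)+O(t^2))$. Hence the score is uniformly sub-Gaussian, and we may differentiate under $E_h$. With (A3), it follows that $i$ is bounded above and below. Also $i$ and $\rho$ have two bounded derivatives, and $j(h)=E_hs''$ is Lipschitz. The Hellinger distance between the laws of $m$ sensors at $h$ and at $g$ is $O(\sqrt m\,|h-g|)$.

We use a version of the domination notation of [12]. Fix a level $\epsilon\in[e^{-\Lambda^3},e^{-\Lambda^3/2}]$. An event is *rare* if its probability is at most $M^K\epsilon$, and $Y$ is *negligible* if $EY^2\le M^K\epsilon$. For $t\ge M^{-K}$, we write $Y\prec t$ or $Y=O_\prec(t)$ if $|Y|\le\Lambda^Kt$ outside a rare event.

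The variables to which we apply this have $L^q$ norm at most $M^K$ for $q=4\Lambda^3$, by (A1) and the sub-Gaussian bound. By Hölder's inequality, their restrictions to rare events are negligible. Thus $\prec$ is preserved by sums, products and conditional expectations. If at most $2M$ adapted variables satisfy $Y_k\prec t_k$ and have conditional means $\prec t_k'$, then clipping and Azuma's inequality give

$$\sum Y_k\prec\Big(\sum t_k^2\Big)^{1/2}+\sum t_k'.\tag{3}$$

For a set of $n\ge N/2$ sensors, let $\mathcal F$ be the $\sigma$-field they generate, and put

$$T=E(H|\mathcal F),\qquad S(h)=\sum s(A_m,h),\qquad W=\sum\omega(A_m,H),\qquad \hat W=E(W|\mathcal F),$$

$$\chi=\frac{(\pi/i)'}{\pi},\qquad Q=n(H-T)+\frac{S(H)}{i(H)}+\chi(H).$$

The *window* at $c$ is the interval $|h-c|\le\Lambda^{K'}n^{-1/2}$, for a fixed large $K'$. With $u=h-c$, let $\phi_c$ be the probability density on the window proportional to

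$$\pi(h)\exp\big(-ni(c)u^2/2+nj(c)u^3/6\big).$$

Bars denote averages under $\phi_c$.

**Lemma 5.** *We have $H-T\prec n^{-1/2}$, $W-\hat W\prec1$, $Q\prec1$ and $E(Q|\mathcal F)=0$. Outside a rare event, the following hold for all $c$ with $\tau:=1+n|T-c|\le\Lambda^{-K}\sqrt n$. The posterior density conditioned on the window is, uniformly there,*

$$\phi_c\cdot\Big(1+S(c)(u-\bar u)+\tfrac12\hat W\big(u^2-\overline{u^2}\big)+O_\prec(\tau^2/n)\Big)=\phi_c\cdot\big(1+O_\prec(\tau/\sqrt n)\big).\tag{4}$$

*Moreover,*

$$S(c)=ni(c)(T-c-\bar u)+O_\prec(\tau^2/\sqrt n),\qquad E\big((H-c)^2\big|\mathcal F\big)=\frac{1+O_\prec(\tau/\sqrt n)}{ni(c)}.\tag{5}$$

*Proof.* Let $\tilde T$ maximize the likelihood over $n^{-1}\mathbb Z\cap[-M,M]$. Outside a rare event, the grid point nearest $H$ has likelihood ratio at least $1/2$ against $H$. A point at distance greater than $\Lambda^2/\sqrt n$ does so with probability $O(e^{-c_0\Lambda^4/2})$, by (A3) and Markov's inequality for the square root of the ratio. Thus $H-\tilde T\prec n^{-1/2}$. Subtracting its conditional expectation gives the same bound for $H-T$.

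Differentiating $E_h\omega=0$ gives $E_h\omega'=-E_h(\omega s)=0$. Taylor expansion at $H$ now shows, uniformly for $c-H=O_\prec(n^{-1/2})$, that $\sum\omega(A_m,c)=W+O_\prec(1)$ and

$$S'(c)=-ni(c)+W+\rho(c)S(c)+O_\prec(1),\qquad S''(c)=nj(c)+O_\prec(\sqrt n).\tag{6}$$

Taking $c=T$ gives $W-\hat W\prec1$ and $S(H)=S(T)-ni(T)(H-T)+O_\prec(1)$. Integration by parts under the posterior, as in the van Trees inequality, gives $E(Q|\mathcal F)=0$ and $E(S(H)+(\pi'/\pi)(H)|\mathcal F)=0$. Hence $S(T)\prec1$, and so $Q\prec1$ and $S(c)\prec\tau$.

By (6), the posterior on the window is proportional to $\phi_c\exp(S(c)u+\hat Wu^2/2+O_\prec(\tau/n))$. Expanding and normalizing gives (4). Since $c\prec1$, the ratio of $\phi_c$ to the normal density with mean $c$ and variance $1/(ni(c))$ is $1+O_\prec(n^{-1/2})$ on the window. Integrating $u$ and $u^2$ against (4) therefore gives (5). The part outside the window can be ignored because $H-T\prec n^{-1/2}$. ∎

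**Lemma 6.** *Let $\mathcal G\subset\mathcal E$ be $\sigma$-fields, let $Z$ have conditional density $l$ given $\mathcal E$, and let $l_0$ be a $\mathcal G$-measurable density. If $U$ is $\mathcal E$-measurable, $|U|\le1$ and $\theta\ge0$, then*

$$E\big(|E(U|\mathcal G,Z)-E(U|\mathcal G)|-4\theta\big)_+^2\le16\,E\int\big(|\sqrt l-\sqrt{l_0}|-\theta\sqrt{l_0}\big)_+^2\,dz.$$

*The bound remains valid if $Z$ is replaced on the left by a function of $Z$.*

*Proof.* Condition on $\mathcal G$, and let $\|\cdot\|$ be the conditional $L^2$ norm. Put $x=\sqrt{l(z)}$ and $y=\sqrt{l_0(z)}$. The density of $Z$ is $\|x\|^2$. By Bayes' formula and Cauchy–Schwarz, the absolute difference at $Z=z$ is at most

$$2\Big\|\frac{x}{\|x\|}-1\Big\|\le\frac{4\|x-y\|}{\max(\|x\|,y)}\le4\theta+\frac{4\|(|x-y|-\theta y)_+\|}{\|x\|}.$$

Square the last term and integrate against $\|x\|^2dz$. The final assertion follows from Jensen's inequality. ∎

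**Lemma 7.** *Let $\mathcal G\subset\mathcal F$, let $c\prec1$ be $\mathcal G$-measurable, and put $X=n(T-c)$. Let $Z$ be a function of $m\le n$ further sensors. Put $\mu=m/n$ and $\Pi^\circ=E(\cdot|\mathcal G,Z)-E(\cdot|\mathcal G)$, and let $1\le\tau\le\Lambda^{-K}\sqrt n$.*

*(a) If $X\prec\tau$ and $Y\prec t$ is $\mathcal F$-measurable, then $E(Y|H,\mathcal G)-E(Y|\mathcal G)\prec t\tau/\sqrt n$.*

*(b) If $X\prec\tau$ and $Y\prec t$ is $(H,\mathcal F)$-measurable, then $\Pi^\circ Y\prec t\sqrt\mu$.*

*(c) With no assumption on $X$, if $U$ is $\mathcal F$-measurable and $|U|\le\tau$, then*

$$E\big(|\Pi^\circ U|-\Lambda^K\tau^2\sqrt{\mu/n}\big)_+^2\le K\mu\,E(X^2;|X|>2\tau)+M^K\epsilon.$$

*(d) If $f$ is $(\mathcal G,Z)$-measurable and $|f|\le t$, then*

$$|E(f|H,\mathcal F)-E(f|\mathcal G)|\le Kt\sqrt m\,\big(|H-c|+E(|H-c|\mid\mathcal G)\big).$$

*Proof.* For (a), clip $Y$ and apply Lemma 6 with $H$ in the role of $Z$ and $l_0=\phi_c$, using (4).

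For (b) and (c) we may take $Z$ to be all $m$ sensors. Let $F(h)$ be their likelihood ratio at $h$ against $c$. Then $|\log F|\le\Lambda^K\sqrt\mu$ throughout the window, except on a set of data that has probability at most $\epsilon$ under every $h$ in the window. If $\Lambda^K\sqrt\mu\le1$, part (b) follows from Lemma 6, with $l$ and $l_0$ the densities at $H$ and $c$. Otherwise (b) is trivial.

For (c), let $l$ be the density of $Z$ given $\mathcal F$, and let $l_0$ be its density when $h$ has law $\phi_c$. Consider first $\{|X|\le2\tau\}$. We may replace the posterior by its conditioned version $q$ in (4), at an expected squared Hellinger cost of at most $M^K\epsilon$. Then

$$\frac l{l_0}-1=\frac{\int(F-1)(q-\phi_c)}{\int F\phi_c}=\frac{\int F(q-\phi_c)}{\int F\phi_c}.$$

Use the first expression if $\Lambda^K\sqrt\mu\le1$ and the second otherwise. Off the exceptional data set, this gives the bound $\Lambda^K\tau\sqrt{\mu/n}$ with a larger $K$, which we take as $\theta$.

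On $\{|X|>2\tau\}$, compare both $l$ and $l_0$ with the density at $c$. Outside a rare event, convexity bounds their squared Hellinger distance by

$$Km\big(E((H-c)^2|\mathcal F)+1/n\big)\le K\mu(1+X^2/n)\le K\mu X^2/\tau^2.$$

Lemma 6 applied to $U/\tau$ proves (c). Part (d) holds because the integral of $f$ over $Z$ is a $Kt\sqrt m$-Lipschitz function of $h$. ∎

### Proof of Theorem 1

Subscripts $v$ refer to the sensors below $v$. Define

$$X_v=n_v(T_v-C_v),\qquad R_v=X_v+Q_v=n_v(H-C_v)+\frac{S_v(H)}{i(H)}+\chi(H).$$

Both have conditional mean zero given the inputs of $v$.

Let $G$ be a large fixed power of $\Lambda$, and suppose $N\ge G^8$. We prove by induction over powers of two $n$ that

$$P\big(|R_v|>G\sqrt{\ell_v}\big)\le\epsilon\quad\text{whenever }n_v<n.\tag{7}$$

We start with $\epsilon=e^{-\Lambda^3}$, and each doubling of $n$ will multiply $\epsilon$ by at most $M^K$. There are $O(\Lambda)$ doublings, so $\epsilon$ stays in the permitted range. The constants $K$ in the inductive step depend on neither $n$ nor $G$.

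Assume (7). The centers with $n\le n_v<2n$ form disjoint paths, which we call stages. Let $v_0\to\dots\to v_r$ be an initial portion of a stage. We write $k$ for $v_k$ in subscripts and put $\ell=\ell_{v_r}$. Let $\Pi_k$ be conditional expectation given the inputs of $v_k$.

The *new inputs* at step $k$ are the sensors of $v_k$ and the messages from its children $x$ outside the path. These children satisfy (7). Suppose the new inputs account for $m_k$ sensors, and put

$$\ell_k'=\sum_x\ell_x,\qquad\mu_k=m_k/n,\qquad w_k=\sqrt{\mu_k\ell}+\sqrt{\ell_k'}.$$

Then $\sum\mu_k\le2$, $\sum w_k^2\le K\ell$ and $\sum\sqrt{\mu_k}\,w_k\le K\sqrt\ell$.

**Step 1: the bias of an incoming message.** Since $n_x\ge N\ell_x$, (7) and Lemmas 5 and 7(a) give

$$H-C_x\prec n_x^{-1/2},\qquad E(R_x|H,C_x)\prec1+G^2\ell_x/\sqrt{n_x}\prec\sqrt{\ell_x}.\tag{8}$$

Let $\beta_x(h)=n_xE_h(h-C_x)$, so that $\beta_x(H)=E(R_x|H)-\chi(H)\prec\sqrt{\ell_x}$. Differentiation gives $\beta_x'(H)=E(R_xS_x(H)|H)$. Substituting $S_x=i\,(R_x-\chi-n_x(H-C_x))$ and using (7) and (8), we get

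$$\beta_x'(H)\prec G^2\ell_x+\sqrt{n_x\ell_x}\prec\sqrt{n_x\ell_x}.$$

By (A1), outside a rare event, $\pi$ varies by a bounded factor on an interval of radius $\Lambda^{-K}$ around $H$. Fubini's theorem and Markov's inequality then show that, outside a rare event, $(|\beta_x'|-\Lambda^K\sqrt{n_x\ell_x})_+$ has integral at most $M^{-10}$ over this interval.

Let $\tilde\beta_x$ be $\beta_x$ clipped at $\sqrt{n_x}$. Using the derivative inside the interval and the clipping outside it, we obtain, outside a rare event and for all $c$,

$$|\beta_x(H)-\tilde\beta_x(c)|\le\Lambda^K\sqrt{n_x\ell_x}\,|H-c|+M^{-10}.\tag{9}$$

The coefficient of $|H-c|$ is at most $n_x/2$.

**Step 2: a linear recursion.** Put $\psi=s/i$. With sums over the new inputs, define

$$y_k=\sum_x\big(R_x-E(R_x|H)\big),$$

$$z_k(c)=\sum_x\big(\beta_x(H)-\tilde\beta_x(c)\big)+\sum_A\big(H-c+\psi(A,H)-\psi(A,c)\big).$$

Set $R_{-1}=\chi(H)$. If $c$ is a function of the inputs of $v_k$, then so is $R_k-R_{k-1}-y_k-z_k(c)$. Since $\Pi_kR_k=0$,

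$$R_k=(1-\Pi_k)\big(R_{k-1}+y_k+z_k(c)\big).\tag{10}$$

The terms of $y_k$ are independent and centered given $H$. So are their conditional expectations given $H$ and the inputs, which are bounded in (8). Hence

$$y_k\prec Gw_k,\qquad\Pi_ky_k\prec w_k.\tag{11}$$

On any event where $H-c\prec n^{-1/2}$, Taylor expansion, (9) and Cauchy–Schwarz give

$$z_k(c)=(H-c)\sum_A\big(1+\psi'(A,H)\big)+O_\prec(\sqrt{\mu_k}\,w_k)\prec w_k,\tag{12}$$

where $E_h(1+\psi')=0$. Outside a rare event we also have, for every $c$,

$$|z_k(c)|\le K|H-c|\Big(m_k+\sum_A|s(A,H)|\Big)+M^{-9}.\tag{13}$$

For $k\ge1$ we take $c=C_{k-1}$ and write $z_k=z_k(C_{k-1})$.

For $k=0$ we need a function $c$ of the inputs with $H-c\prec n^{-1/2}$. If $v_0$ has at least $n/2$ sensors of its own, use their posterior expectation. Otherwise take the smallest zero of

$$c\mapsto\sum_x\big(n_x(c-C_x)-\tilde\beta_x(c)\big).$$

Outside a rare event, its value at $H$ is $y_0-\sum_xS_x(H)/i(H)\prec\sqrt n$, so (9) gives the required accuracy. In both cases (10)–(12) yield

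$$R_0=y_0+O_\prec(\sqrt\ell).\tag{14}$$

**Step 3: rare errors do not spread.** We cannot afford a factor $M^K$ in the failure probability at each center of the path. We instead split $X_k$ into a bounded part and a part controlled in $L^2$.

Conditioning (10) on $\mathcal F_k$ gives

$$X_k=(1-\Pi_k)(X_{k-1}+\xi_k),\qquad\xi_k=E(Q_{k-1}+y_k+z_k|\mathcal F_k).$$

Put $\theta_k=\Lambda^KGw_k$. There is an $\mathcal F_k$-measurable decomposition $\xi_k=\xi_k'+\xi_k''$ with

$$|\xi_k'|\le\theta_k,\qquad|E(\xi_k'|\mathcal F_{k-1})|\le\theta_k\sqrt{\mu_k},$$

$$\|\xi_k''\|_2\le K\mu_k\big\|X_{k-1}1_{|X_{k-1}|>\sqrt n}\big\|_2+M^K\sqrt\epsilon.\tag{15}$$

To obtain it, put the contribution of $z_k1_{|X_{k-1}|>\sqrt n}$ into $\xi_k''$. Bound this with (13), using the $O(1/n)$ posterior variance from (5). The rest is $\prec Gw_k$ by Lemma 7(b), (11) and (12), and has conditional mean $\prec\sqrt{\mu_k}w_k$. Clip it, and set it to zero where the resulting conditional mean is too large. These changes are negligible and also go into $\xi_k''$.

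Let $\tau=G^2\sqrt\ell$. We will construct adapted increments $u_k$ with

$$|u_k|\le K\theta_k,\qquad|E(u_k|\mathcal F_{k-1})|\le K\theta_k\sqrt{\mu_k}.$$

Let $U_k$ be $X_0+u_1+\dots+u_k$ clipped at $\tau$, and let $B_k=X_k-U_k$. By (3) and (14), the unclipped sum is $\prec G\sqrt\ell$, so the effect of clipping is negligible. Note that $|X_k|\le2|B_k|$ wherever $|X_k|>2\tau$, and that $2\tau\le\sqrt n$.

Given $U_{k-1}$, let $\Pi^\circ=\Pi_k-E(\cdot|C_{k-1})$. This is an orthogonal projection, and $\Pi_kX_{k-1}=\Pi^\circ X_{k-1}$. Clip $\Pi^\circ U_{k-1}$ at $\theta_k$, subtract its conditional mean given $C_{k-1}$, and call the result $\kappa$. Then $\kappa$ lies in the range of $\Pi^\circ$. Since $\tau^2/\sqrt n\le K\sqrt\ell$, Lemma 7(c) gives

$$\|\Pi^\circ U_{k-1}-\kappa\|_2^2\le K\mu_k\|B_{k-1}\|_2^2+M^K\epsilon.\tag{16}$$

Put $f=\kappa+\Pi_k\xi_k'$ and $d=E(f|\mathcal F_{k-1})$. We have $|f|\le3\theta_k$ and $|E(f|C_{k-1})|\le\theta_k\sqrt{\mu_k}$. Up to a negligible term,

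$$E(|H-C_{k-1}|\mid\mathcal F_{k-1})\le K/\sqrt n+|B_{k-1}|/n.$$

Let $d^*$ be $d$ clipped at $K\theta_k\sqrt{\mu_k}$. Lemma 7(d) gives

$$\|d-d^*\|_2\le K\theta_k\sqrt{\mu_k/n}\,\|B_{k-1}\|_2+M^K\sqrt\epsilon.\tag{17}$$

Now define $u_k=\xi_k'-f+d-d^*$, which has the required bounds. Up to a negligible term,

$$B_k=(1-\Pi^\circ)B_{k-1}-(\Pi^\circ U_{k-1}-\kappa)+(1-\Pi_k)\xi_k''-(d-d^*).$$

The first two terms are orthogonal. Thus (15)–(17) imply

$$\|B_k\|_2\le\big(1+K\mu_k+K\theta_k\sqrt{\mu_k/n}\big)\|B_{k-1}\|_2+M^K\sqrt\epsilon.$$

The product of these factors is bounded, because $\sum\theta_k\sqrt{\mu_k/n}\le\Lambda^KG\sqrt{\ell/n}\le1$. Hence every $B_k$ is negligible, and

$$X_k\prec G^2\sqrt\ell,\qquad H-C_k\prec n^{-1/2}.$$

**Step 4: closing the induction.** Lemma 7(a) now gives $E(R_k|H,C_k)\prec1+G^4\ell/\sqrt n\prec\sqrt\ell$. By conditional independence and Lemma 7(b),

$$\Pi_kR_{k-1}=\Pi^\circ E(R_{k-1}|H,C_{k-1})\prec\sqrt{\mu_k\ell}.$$

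Therefore $g_k=\Pi_k(R_{k-1}+y_k+z_k)$ satisfies $g_k\prec w_k$, and $E(g_k|C_{k-1})=E(z_k|C_{k-1})\prec\sqrt{\mu_k}w_k$. By (12) and Lemma 7(d), both $z_k$ and $g_k$ have conditional mean $\prec\sqrt{\mu_k}w_k$ given $(H,\mathcal F_{k-1})$. Summing (10) with (3) and (14), we obtain

$$R_r=\sum_x\big(R_x-E(R_x|H)\big)+O_\prec(\sqrt\ell),\tag{18}$$

where $x$ runs over all messages entering the path. The error bound in (18) contains no factor $G$.

Apply (18) again to each $x$, and continue to the leaves. This expresses $R_r$ as the error of the top path plus the errors of all lower stages, each centered given $H$. Stages in the same dyadic range have disjoint subtrees. Their errors are thus independent given $H$, and their leaf counts sum to at most $\ell$.

By (3), each of the $O(\Lambda)$ ranges contributes $O_\prec(\sqrt\ell)$. So $R_r\prec\sqrt\ell$ with constants independent of $G$. Choosing $G$ to be a larger power of $\Lambda$ completes the induction.

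From now on take $\epsilon=e^{-\Lambda^3/2}$, absorb $G$ into $\Lambda^K$, and increase $K_1$ as needed. We have proved $X_v\prec\sqrt{\ell_v}$, which gives the first assertion. The second follows from (5), $\ell\le M/N$ and the identity

$$M^2\big(E(C-H)^2-E(T-H)^2\big)=EX_{\rm root}^2.\tag{19}$$

∎

### Proof of Theorem 2

We calculate the Fisher information lost by the network in two ways.

**Step 1: a local identity.** Fix a center and omit its subscript. For $\sigma(C)\subset\mathcal J\subset\mathcal F$, put

$$\Delta_{\mathcal J}=E(\cdot|H,\mathcal J)-E(\cdot|H,C),\qquad\tilde W=E(\hat W|\mathcal J)-E(\hat W|C).$$

Below, $S$ and $i$ without arguments are evaluated at $H$. Expanding $S(H)$ at $C$ and using (5) and (6) gives

$$S=iX+(H-C)W+(\text{a function of }H\text{ and }C)+O_\prec(\ell/\sqrt n).$$

Lemma 7(a) gives $\Delta_{\mathcal J}X=E(X|\mathcal J)+O_\prec(\ell/\sqrt n)$ and $\Delta_{\mathcal J}W=\tilde W+O_\prec(\sqrt\ell)$. Therefore

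$$\Delta_{\mathcal J}S/i=E(X|\mathcal J)+(H-T)\tilde W/i(C)+O_\prec(\ell/\sqrt n).$$

The two main terms are orthogonal, since $E(H-T|\mathcal F)=0$. Using (5) for the posterior variance, we get

$$\|\Delta_{\mathcal J}S/i\|_2=\Big(\|E(X|\mathcal J)\|_2^2+\frac1n\|\Delta_{\mathcal J}W/i^{3/2}\|_2^2\Big)^{1/2}+O\Big(\frac{\Lambda^K\ell}{\sqrt n}\Big).\tag{20}$$

**Step 2: additivity.** Let $P$ be a directed path with top $v$, and let $\mathcal J_P$ be generated by the sensors and messages entering $P$. Conditional independence gives

$$S_v-E(S_v|H,C_v)=\Delta_{\mathcal J_P}S_v+\sum_x\big(S_x-E(S_x|H,C_x)\big),\tag{21}$$

where $x$ runs over the entering messages. The terms are orthogonal given $H$, and the same identity holds for $W$. In particular,

$$b_v:=a_v-\sum_{w\to v}a_w\ge0,\qquad b_P:=\sum_{w\in P}b_w=\|\Delta_{\mathcal J_P}W_v/i^{3/2}\|_2^2.$$

Put $\delta=N^{-1/3}$. The centers with $n_v$ in a given interval $[(1+\delta)^t,(1+\delta)^{t+1})$, $t\in\mathbb N$, form disjoint paths, which we call segments. Write $n_P$, $\ell_P$, $S_P$ and $X_P$ for the quantities at the top of a segment. Iterating (21) gives

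$$\|\Delta_{\mathcal F}S_{\rm root}/i\|_2^2=\sum_P\|\Delta_{\mathcal J_P}S_P/i\|_2^2.\tag{22}$$

**Step 3: a segment acts almost as one center.** We claim that

$$\|E(X_P|\mathcal J_P)\|_2^2\le\Lambda^K\delta\,(b_P+\ell_P^2)/n_P.\tag{23}$$

Write the segment as $v_0\to\dots\to v_r$, with $n=n_P$ and $\ell=\ell_P$. Let $\mathcal J_k$ be generated by everything entering up to step $k$, and put $D_k=E(H|\mathcal J_k)-C_k$. Then $D_0=0$ and $E(X_P|\mathcal J_P)=nD_r$. With $\mu_k=m_k/n$ as before, $\sum_{k\ge1}\mu_k\le\delta$.

Let $\nu$ and $\nu'$ be the posteriors given $\mathcal J_{k-1}$ and given $C_{k-1}$. Average (4) over each of these $\sigma$-fields, and substitute the first formula in (5). Outside a rare event, the total variation distance between $\nu$ and $\nu'$ is then at most

$$t_k=\Lambda^K\big(\sqrt n\,|D_{k-1}|+(|\tilde W|+\ell)/n\big),$$

where $\tilde W$ is formed at $v_{k-1}$ with $\mathcal J=\mathcal J_{k-1}$. By Steps 1 and 2, $E\tilde W^2\le\Lambda^K(b_P+\ell)$.

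At step $k$, both posteriors are multiplied by the likelihood $F$ of the new inputs, which we normalize to equal one at $H$. This is a conditional expectation of the likelihood ratio of $m_k$ sensors, so $F=1+O_\prec(\sqrt{\mu_k})$ uniformly on the window. The posteriors before and after the update may all be restricted to the window, with errors $\prec M^{-10}$.

The two means change by $\operatorname{cov}_\nu(u,F-1)/E_\nu F$ and by the same expression for $\nu'$. Hence $C_k-C_{k-1}\prec\sqrt{\mu_k/n}$, and outside a rare event,

$$|D_k-D_{k-1}|\le\Lambda^K\sqrt{\mu_k/n}\;t_k.$$

Next, $E(H|\mathcal J_k)$ is a martingale and $E(C_k-C_{k-1}|C_{k-1})=0$. Clip $C_k-C_{k-1}$ at $\Lambda^K\sqrt{\mu_k/n}$ and integrate it over the new inputs at a given $h$. The result has oscillation at most $\Lambda^K\mu_k/\sqrt n$ on the window. Integrating it against $\nu-\nu'$ shows that, outside a rare event,

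$$|E(D_k-D_{k-1}|\mathcal J_{k-1})|\le\Lambda^K\mu_kt_k/\sqrt n.$$

The last two bounds give

$$ED_k^2\le(1+\Lambda^K\mu_k)\,ED_{k-1}^2+\Lambda^K\mu_k(b_P+\ell^2)/n^3.$$

Since $\Lambda^K\delta\le1$, this proves (23).

**Step 4: summation.** There are $O(\Lambda/\delta)$ size intervals, and segments in the same interval have disjoint subtrees. Thus

$$\sum_P\frac{\ell_P^2}{n_P}\le\frac1N\sum_P\ell_P\le\frac{K\Lambda L}{\delta N}.$$

Apply (20) to both sides of (22). Using (23) and the triangle inequality in $\ell^2$, we find

$$\Big(EX_{\rm root}^2+\frac{a_{\rm root}}M\Big)^{1/2}=\big(1+O(\Lambda^K\delta)\big)\Big(\sum_v\frac{b_v}{n_v}\Big)^{1/2}+O\big(\Lambda^K\delta\sqrt L\big).$$

By the definition of $b_v$ and (1),

$$\sum_v\frac{b_v}{n_v}=\sum_{w\to v}\Big(\frac1{n_w}-\frac1{n_v}\Big)a_w+\frac{a_{\rm root}}M\le\Gamma L.$$

Square the preceding estimate, cancel $a_{\rm root}/M$, and use (19). For $K_1$ large, $\Lambda^K\delta\le N^{-1/4}$. ∎

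### Proof of Theorem 3

By Theorem 2 and (1), it suffices to prove that $\zeta=E(W_v|H,C_v)$ satisfies $\|\zeta\|_2=o(\sqrt{n_v})$ uniformly.

Fix an integer $m$, and take $M$ so large that $N\ge m^2$. At each center with at least $m^2$ sensors of its own, let those sensors form a *large block*. The remaining centers with exactly one child form paths. Cut each such path into groups of consecutive centers holding between $m$ and $m+m^2$ sensors, called *small blocks*, with fewer than $m$ sensors left over. Each path begins directly above a large block or a branching center. So at most $n_v/m+2m^2n_v/N$ sensors below $v$ lie in no block.

For a block of $k$ sensors, let $\Omega$ be its sum of $\omega(A,H)$. Let $\mathcal M$ be the messages entering its centers from outside, and let $C'$ be the decision leaving them. We claim that there are numbers $\eta_m\to0$ such that, for large $M$, every block satisfies

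$$\|E(\Omega|H,\mathcal M,C')\|_2\le\eta_m\sqrt k.\tag{24}$$

Assume this for the moment. Reveal $H$, and then reveal the sensors in depth-first order with children before parents. Each block is revealed consecutively. Consider the resulting martingale of conditional expectations of $\zeta$. Its increment $\Delta\zeta$ over a block depends on that block only through $C'$. Therefore

$$E(\Omega\zeta)=E(\Omega\,\Delta\zeta)\le\eta_m\sqrt k\,\|\Delta\zeta\|_2.$$

Sum over the blocks and use $\|\zeta\|_2^2=E(W_v\zeta)$ and orthogonality of the increments. This gives

$$\|\zeta\|_2\le\sqrt{n_v}\,\Big(\eta_m+K\sqrt{1/m+2m^2/N}\Big).$$

Letting $M\to\infty$ and then $m\to\infty$ proves the theorem.

It remains to prove (24). Let $n'$ be the number of sensors below $C'$, and define

$$Y_0=\frac1{\sqrt k}\sum_As(A,H),\qquad Y=\frac{n'i(H)}{\sqrt k}(C'-c).$$

Here $c$ is the incoming message for a small block, and $c=E(C'|H,\mathcal M)$ for a large one.

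By Theorem 1 and (5), the posteriors involved are concentrated on a window and have variance $(1+O_\prec(N^{-1/2}))/(n'i(H))$. On that window, one sensor's likelihood is proportional to $1+(h-H)s(A,H)+O_\prec(1/n')$. Adding boundedly many sensors, or replacing one by a conditionally independent copy, therefore changes the posterior mean by

$$\frac{\text{change in the score}+O_\prec(N^{-1/2})}{n'i(H)}.$$

It follows that $E|Y-Y_0|\to0$. For small blocks this is immediate, and for large blocks it follows from the Efron–Stein inequality given $(H,\mathcal M)$.

If $A$ is attached to the last center of the block, then $\nabla_AC'$ is the posterior covariance of $H$ and $\nabla_a\log p(A,H)$. Differentiation is justified by (A4) and the exponential moment in (A1). Thus, when $A$ lies in a fixed compact set,

$$\sqrt k\,\nabla_AY=\nabla_as(A,H)+O_\prec(N^{-1/2}).\tag{25}$$

We now use integration by parts to pass to total variation, in the spirit of [13]. Condition on $(H,\mathcal M)$. Let $f$ be a fixed odd, smooth, Lipschitz function bounded by one, evaluated at $\Omega/\sqrt k$. For a continuous $\varphi$ with $|\varphi|\le1$, let $\varphi_t$ be its average over intervals of radius $t$. Then $\varphi_t$ is $1/t$-Lipschitz, and $\varphi-\varphi_t$ has an antiderivative bounded by $t$.

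Let $\mathbf p$ be the joint density of the block. Let $\mathbf V$ be a vector field whose component for each sensor is a smooth, compactly supported function of that sensor alone. Integrating by parts gives

$$|E(f\cdot(\varphi-\varphi_t)(Y))|\le2E|1-\mathbf V\cdot\nabla Y|+t\,E\Big(\frac{|\operatorname{div}(\mathbf p\mathbf V)|}{\mathbf p}+|\mathbf V\cdot\nabla f|\Big),\tag{26}$$

provided $Y$ is continuously differentiable in the coordinates used by $\mathbf V$.

Given $\eta>0$, (A4) provides a smooth, compactly supported field $V$ on $J$ with $E_h|V\cdot\nabla_as-1|\le\eta$. These fields can be chosen from a countable family, so finitely many serve all $h$ outside a set of prior probability $\eta$.

For a large block take $\mathbf V=k^{-1/2}(V,\dots,V)$. The coefficient of $t$ in (26) is then bounded independently of $k$, since the divergence term is a normalized sum of independent centered variables. For a small block take $\sqrt k\,V$ in one sensor of the last center, and zero elsewhere. The coefficient is then bounded for fixed $m$. In both cases (25) bounds the first term of (26) by $2\eta+o(1)$ in mean. The same estimates hold for $Y_0$.

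Letting $M\to\infty$, then $t\to0$, then $\eta\to0$, we conclude that

$$E\big(f\cdot(\varphi(Y)-\varphi(Y_0))\big)\to0.$$

This is uniform over blocks and over $\varphi$, which may depend on $(H,\mathcal M)$.

For $Y_0$, the first choice of $\mathbf V$ is available for every block. Given $H$, the pair $(Y_0,\Omega/\sqrt k)$ converges as $k\to\infty$ to a pair of independent centered normal variables, because $E_h(s\omega)=0$. Hence $E(f\varphi_t(Y_0))\to0$ uniformly in $\varphi$, and (26) gives the same for $E(f\varphi(Y_0))$.

Finally, $\Omega/\sqrt k$ has bounded fourth moment, so it is uniformly approximated in $L^1$ by multiples of such functions $f$. Since $k\ge m$, this proves (24) in $L^1$. Interpolation with $L^4$ proves it in $L^2$. ∎

### Proof of Proposition 4

Let $e_n$ be $H$ minus the decision after $n$ sensors, and put $r_n=Ee_n^2$. The law of $e_n$ does not depend on $H$, and

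$$e_{n+1}=e_n-g_n(Y_n),\qquad Y_n=e_n+Z_{n+1},\qquad g_n(Y_n)=E(e_n|Y_n).$$

Translation equivariance gives $E(e_n\sum_{m\le n}\sigma(Z_m))=-1$. Therefore

$$E\Big(e_n+\frac1{ni}\sum_{m\le n}\sigma(Z_m)\Big)^2=r_n-\frac1{ni}.\tag{27}$$

Fix a large $K$ and suppose the conclusion fails. Then along some sequence $N\to\infty$, we have $nir_n\to1$ uniformly for $N\le n\le e^{KN}$. By (27), $ne_n^2$ is uniformly integrable along this sequence. Since $b(0)=0$, $b'(0)=i$ and $b$ is Lipschitz, $E(e_nb(e_n))=(1+o(1))/n$.

Let $\eta_k=\|g_k(Y_k)-\sigma(Y_k)/(ki)\|_2$. Orthogonality gives

$$\eta_k^2=E\Big(e_k-\frac{\sigma(Y_k)}{ki}\Big)^2-r_{k+1}=r_k-r_{k+1}-\frac{1+o(1)}{k^2i}.$$

Summing over $n\le k<2n$ yields $\sum\eta_k^2=o(1/n)$, and hence $\sum\eta_k=o(1)$.

The logarithm of the noise density is Lipschitz, and $P(|e_k|\le1)\ge1/2$. So for $x$ in a bounded set, the density of $x+Z_{k+1}$ is at most a constant times that of $Y_k$. While $e_k$ stays in such a set, we can therefore write

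$$e_{k+1}=e_k-\frac{b(e_k)}{ki}+\xi_k+\xi_k',$$

where $\xi_k=O(1/k)$ is a martingale difference and $E(|\xi_k'|\mid e_k)=O(\eta_k)$.

We apply Doob's and Gronwall's inequalities, as in the ODE method for stochastic approximation [14]. From any starting point in $[x_0,x_1]$, the chain on $n\le k\le2n$ follows $\dot x=-b(x)/i$ for time $\log2$, with error tending to zero in probability uniformly. This flow maps $[x_0,x_1]$ into its interior. Thus for large $N$ and $2n\le e^{KN}$,

$$P\big(e_{2n}\in[x_0,x_1]\big)\ge\tfrac34\,P\big(e_n\in[x_0,x_1]\big).$$

Subtracting $(x_0+x_1)/2$ from each of $Z_1,\dots,Z_N$ puts $e_N$ in $[x_0,x_1]$ with probability tending to one. It changes the joint density by a factor of at most $e^{O(N)}$. Hence $P(e_N\in[x_0,x_1])\ge e^{-K_2N}$, where $K_2$ does not depend on $K$. For $n=2^tN\le e^{KN}$ we obtain

$$nr_n\ge x_0^2\,(3/2)^t\,e^{-K_2N}.$$

If $K$ is large enough and $t$ is maximal, the right side tends to infinity. This contradicts $nir_n\to1$. ∎
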